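# Multiple Locally Optimal Mutation Rates for the (1+λ) EA on OneMax and the Population Size at Which They Appear

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal static mutation rates for the (1+λ) EA on OneMax have been computed by minimizing an approximation of the expected runtime numerically. We ask whether the expected runtime has only one local minimum as a function of the mutation probability $p\in(0,1/2]$.

For uniform initialization and $n\to\infty$, we prove that the smallest λ with more than one local minimum is
$$(2e^2+o(1))\,\frac{\ln n\,\ln\ln n}{\ln\ln\ln n}.$$
In a short interval at $e^2\ln n\ln\ln n$, asymptotically one third of all population sizes have several local minima. Unimodality returns at $\lambda=\ln n\,(\ln\ln n)^{1+1/e+o(1)}$ and lasts at least up to $\ln n\,(\ln\ln n)^b$, for every constant $b\ge2$. As a tool we show that, for $\lambda\le\ln^2n$ and $1/2\le pn=O(\ln\ln n)$, the sum of inverse drifts approximates the expected runtime together with its first two derivatives.

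In the range of λ above, the wrong local minimum costs only a lower order term, whose worst-case order we determine. For suitable polylogarithmic λ and a start closer to the optimum, we construct local minima arbitrarily near $1/n$ that lose a constant factor.

**Keywords** Runtime Analysis; Drift Analysis; Mutation Rate; Parameter Landscapes

## 1 Introduction

Runtime analyses of evolutionary algorithms (EAs) have become precise enough to recommend parameter values. For constant $c$, the (1+1) EA with mutation probability $c/n$ needs $(1\pm o(1))\frac{e^c}{c}n\ln n$ expected steps on linear functions [Wit13], which singles out $c=1$. For the (1+λ) EA on OneMax, the corresponding number of generations is
$$(1\pm o(1))\left(\frac{e^c}{c}\cdot\frac{n\ln n}{\lambda}+\frac{n\ln\ln\lambda}{2\ln\lambda}\right)$$
[GW17]. For $c=1$ the two terms balance at $\lambda\sim2e\ln n\ln\ln n/\ln\ln\ln n$. This has the order of the cut-off point for linear speed-up found by Jansen, De Jong and Wegener [JJW05].

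Gießen and Witt [GW18] went beyond leading constants. For constant $c$ and λ, they proved that the sum of inverse drifts equals the expected runtime up to a factor $1\pm O(n^{-1/3}\ln n)$. They approximated the drift by means of the Skellam distribution, minimized the sum numerically over $c$, and observed that the minimizer grows with λ. For $\lambda=c=1$, Hwang and Witt [HW19] reduced the additive error to $(e/2)\ln n+O(1)$, and a full asymptotic expansion of the runtime is given in [HPR⁺18].

Estimates of this kind do not determine the shape of the curve being minimized. A search that follows the curve downhill is only certain to find the best rate if the curve is unimodal. Pushak and Hoos [PH18] found empirically that responses to numerical parameters are usually unimodal, and Hall, Oliveto and Sudholt [HOS20] designed configurators that exploit this. Buzdalov and Doerr [BD20] observed multimodality numerically on OneMax when the parameter is varied on a single fitness level, for flips of a fixed number of bits and for shift mutation.

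For a static rate and standard bit mutation, the closest result we know is due to Wang [Wan26]. It states that the expected runtime of the (1+1) EA on OneMax decreases for $c\le1$, and leaves larger $c$ and populations as open problems. We know of no earlier proof of unimodality in this setting, even for $\lambda=1$, and of no counterexample.

Our aim is to find out how far unimodality extends. We show that for large $n$ it holds up to $e+o(1)$ times the balance point above, and first fails there. For $\lambda\le\ln n\,(\ln\ln n)^{O(1)}$ we also determine how often it fails and where it returns.

The cause is a rounding effect. Maxima of many Poisson variables concentrate on one or two integers [And70], so the drift is close to a staircase function of $c$ times the distance to the optimum. Summing over all distances smooths out every step except the one at the starting point. When a growing $c$ moves a new step past this point, the marginal benefit of mutation rises abruptly. The threshold is reached when this rise outweighs the convexity of $e^c/c$.

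Section 2 fixes the notation and collects drift identities. In Section 3 we show that the approximation from [GW18] may be differentiated twice. Section 4 analyzes the derivatives of the Skellam approximation. Section 5.1 contains the main result, and Section 5.2 gives the example with a constant-factor loss.

## 2 Preliminaries

### 2.1 Algorithm

We minimize $\mathrm{OneMax}(x)=x_1+\dots+x_n$. In each generation, the (1+λ) EA creates λ independent offspring by flipping every bit of the parent independently with probability $p=c/n\in(0,1/2]$. A best offspring replaces the parent unless it is worse.

Let $X_t$ be the number of ones after $t$ generations. Let $E_k(c)$ be the expected number of generations until $X_t=0$, given $X_0=k$. The same expectation under uniform initialization is $T(c)$, or $T_\lambda(c)$. These are rational functions of $c$. We call $T$ *unimodal* if it strictly decreases on some interval $(0,c^*]$ and strictly increases on $[c^*,n/2]$.

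Let $q_k(d)$ be the probability that one offspring of a parent with $k$ ones gains at least $d$. We put
$$Q_k(d)=1-(1-q_k(d))^\lambda,\qquad \Delta(k)=\sum_{d\ge1}Q_k(d),\qquad I_k=\sum_{j=1}^k\frac1{\Delta(j)}.$$
Thus $\Delta(k)$ is the drift and $I_k$ is the sum of inverse drifts.

We write $\ell_1=\ln n$, $\ell_2=\ln\ell_1$, $\ell_3=\ln\ell_2$ and $\nabla f(k)=f(k+1)-f(k)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ell_1$. Throughout, $n$ is sufficiently large.

### 2.2 Drift Identities

**Lemma 1** *For $d\ge1$ and all $k$ for which the terms are defined:*

(i) $q_k(1)\ge kp(1-p)^{n-1}$ *and* $Q_k(d)\le\lambda(kp)^d/d!$.

(ii) $0\le Q_{k+1}(d)-Q_k(d)\le\lambda p\,(kp)^{d-1}/(d-1)!$.

(iii) $0\le\nabla\Delta(k)\le2\lambda p$ *and* $|\nabla^2\Delta(k)|\le2(\lambda p)^2$.

(iv) $q_k(d)\le q_{k-d+1}(1)$ *and* $E_k\ge E_{k-1}$.

*Proof.* For (i), consider one-bit flips, and note that a gain of $d$ requires flipping at least $d$ ones.

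Now change one zero of the parent into a one and keep the flipped positions. The gain of an offspring rises by 2 if this bit is flipped, and is otherwise unchanged. It can newly reach $d$ only if at least $d-1$ other ones flip. This gives (ii) and the first part of (iii). If two bits are changed, the second difference of the progress is at most 2 in absolute value. It vanishes unless each of the two bits flips in some offspring, which gives the rest of (iii).

Since $p\le1-p$, the number of ones in an offspring is stochastically increasing in $k$. The same then holds for the next state, and (iv) follows. □

For $f\colon\{1,\dots,n\}\to\mathbb R$, let
$$\mathcal Lf(k)=\sum_{d=1}^kQ_k(d)f(k-d+1).$$
This is the drift of the potential $f(1)+\dots+f(k)$. Telescoping gives the additive drift identity
$$\sum_{j=1}^kf(j)=\mathbb E\Big(\sum_{t:X_t>0}\mathcal Lf(X_t)\;\Big|\;X_0=k\Big).\tag{1}$$

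The function $u(j)=E_j-E_{j-1}$ satisfies $\mathcal Lu=1$. By Lemma 1(iv), this implies $0\le u(j)\le1/q_j(1)$. Differentiating $\mathcal Lu=1$ with respect to $c$ and applying (1) to $u'$ yields
$$T'=-\sum_{k=1}^ng_k\sum_{d=1}^kQ_k'(d)\,u(k-d+1).\tag{2}$$
Here $g_k\le1/q_k(1)$ is the expected time spent in state $k$. The same formula holds for a fixed start. It is a form of the standard perturbation identity for hitting times, also used in [Wan26].

## 3 Bringing Derivatives into Variable Drift Analysis

Two functions can be uniformly close and still have different numbers of local minima. We therefore need a version of [GW18, Theorem 3] that includes derivatives.

**Theorem 2** *Let $K$ be a constant, $\lambda\le\ell_1^2$ and $1/2\le c\le K\ell_2$. Uniformly in $k$, λ and $c$,*
$$E_k^{(j)}(c)=I_k^{(j)}(c)+O(n^{1/4})\qquad\text{for }j\in\{0,1,2\}.$$

We will combine an accurate estimate for real $c$ with a crude one for complex $c$. The following standard interpolation argument connects them.

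**Lemma 3** *Let $f$ be holomorphic with $|f|\le n^{O(1)}$ on the disc $|\zeta-c|\le h$. Suppose $|f|\le\varepsilon$ on $[c-h,c+h]$, where $\varepsilon\ge1/n$. Then $f^{(j)}(c)=O\big(\varepsilon\,(n^{1/100}/h)^j\big)$ for $j\le2$.*

*Proof.* Let $h'=hn^{-1/100}$. By Cauchy's estimates, a Taylor polynomial of sufficiently large constant degree approximates $f$ within $1/n$ on $[c-h',c+h']$. This polynomial is bounded by $2\varepsilon$ there. Rescale the interval to $[-1,1]$ and use that all norms on polynomials of bounded degree are equivalent. □

*Proof of Theorem 2.* We start with real $c\in[1/4,K\ell_2+1]$. Then $e^c=\tilde O(1)$, $\Delta(k)\ge q_k(1)=\tilde\Omega(k/n)$ and $E_k=\tilde O(n)$. Write $\mathcal Lf=\Delta f+\mathcal Rf$, where
$$\mathcal Rf(k)=\sum_{d=2}^kQ_k(d)\big(f(k-d+1)-f(k)\big).$$
Let $f_0=1/\Delta$. The residual $\mathcal Rf_0$ is the error term studied in [HW19]. We cancel it by adding $f_1=-f_0\cdot\mathcal Rf_0$.

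If $|\nabla f(j)|\le Bj^{-a}$ for all $j$, with $a\in\{2,3\}$, then $k-d+1\ge k/d$ gives $|f(k-d+1)-f(k)|\le Bd^{a+1}k^{-a}$. By Lemma 1(i), it follows that
$$\mathcal Rf(k)=\tilde O(Bk^{2-a}/n^2).\tag{3}$$

Lemma 1(iii) gives $f_0=\tilde O(n/k)$, $\nabla f_0=\tilde O(n/k^2)$ and $\nabla^2f_0=\tilde O(n/k^3)$. Hence $\mathcal Rf_0=\tilde O(1/n)$. By Lemma 1(ii) and (3),
$$\nabla\mathcal Rf_0(k)=\sum_{d=2}^{k+1}\big(Q_{k+1}(d)-Q_k(d)\big)\big(f_0(k+2-d)-f_0(k+1)\big)+\mathcal R\nabla f_0(k)=\tilde O\Big(\frac1{nk}\Big).$$
Consequently $f_1=\tilde O(1/k)$ and $\nabla f_1=\tilde O(1/k^2)$. Another application of (3) shows $\mathcal L(f_0+f_1)=1+\mathcal Rf_1=1+\tilde O(n^{-2})$. By (1), the sum $S_k=\sum_{j\le k}(f_0(j)+f_1(j))$ satisfies
$$E_k-S_k=\tilde O(1/n),\qquad S_k-I_k=\tilde O(1).\tag{4}$$

Next, replace $c$ by a complex ζ with $|\zeta-c|\le h\le n^{-1/100}$. Consider an outcome of a generation in which $m$ of the $\lambda n$ bits flip. Its probability is multiplied by
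$$\phi=\Big(\frac\zeta c\Big)^m\Big(\frac{n-\zeta}{n-c}\Big)^{\lambda n-m}=\exp\big(O(h(m+\lambda))\big).$$

Let $D\le m$ be the progress from state $k$. Let $\mathbb E_+$ denote expectation at the real rate $c$, conditional on $D\ge1$. For $i\ge\ell_1^3$, the conditional probability of $m\ge i$ is at most $\tilde O(n)(e\lambda c/i)^i\le e^{-i}$. Therefore
$$\mathbb E_+\big(m^2|\phi-1|^2\big)=\tilde O(h^2).\tag{5}$$

We have $Q_k(d;\zeta)=Q_k(1;c)\,\mathbb E_+(\phi;D\ge d)$. By (5), both $|Q_k(1;\zeta)|$ and $|\Delta(k;\zeta)|$ are at least $Q_k(1;c)/2$, and $|Q_k(d;\zeta)|\le2$. So $I_k$ and $S_k$ are holomorphic and polynomially bounded for $h=n^{-1/100}$.

For $E_k$ we use the recurrence
$$E_k(\zeta)=\frac1{Q_k(1;\zeta)}+\sum_{d=1}^k\frac{\mathbb E_+(\phi;D=d)}{\mathbb E_+\phi}\,E_{k-d}(\zeta).$$
The absolute values of the coefficients sum to at most
$$\frac{\mathbb E_+|\phi|}{|\mathbb E_+\phi|}\le\Big(1+\frac{\mathbb E_+|\phi-\mathbb E_+\phi|^2}{|\mathbb E_+\phi|^2}\Big)^{1/2}=1+\tilde O(h^2).$$
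For $h=n^{-3/5}$ this is at most $1+1/n$. Induction on $k$ shows that $E_k$ is holomorphic and $\tilde O(n)$ on this smaller disc.

Using (4), apply Lemma 3 to $E_k-S_k$ with $h=n^{-3/5}$ and to $S_k-I_k$ with $h=n^{-1/100}$. The resulting errors are $\tilde O(n^{0.22})$ and $\tilde O(n^{0.04})$. □

## 4 Approximating the Slope of the Runtime

Following [GW18], we replace the gain of an offspring by $Z=P_1-P_0$, where $P_1\sim\mathrm{Poi}(y)$ and $P_0\sim\mathrm{Poi}(c-y)$ are independent. State $k$ corresponds to $y=kp$. For real $\lambda\ge1$, define
$$\sigma_d=\Pr(Z\ge d)=e^{-c}\sum_{i-j\ge d}\frac{y^i(c-y)^j}{i!\,j!},\qquad \delta(y,c)=\sum_{d\ge1}\big(1-(1-\sigma_d)^\lambda\big),$$
$$\psi(y,c)=\frac1{\delta(y,c)}-\frac{e^c}{\lambda y},\qquad F(c)=\int_0^{1/2}\psi(cx,c)\,\mathrm dx.$$

The singularity of ψ at $y=0$ is removable. To see this, let $c\ge1/4$ and $y_0=\varepsilon_0/(\lambda c)$ for a small absolute constant $\varepsilon_0$. Replace $c$ and λ by complex ζ and ν with $|\zeta-c|\le1$ and $|\nu-\lambda|\le\lambda/2$, and let $y$ be complex with $|y|\le y_0$. The absolute values of the terms of $e^\zeta\sigma_d$ sum to at most $e^{|y|(1+|\zeta-y|)}|y|^d/d!$. It follows that
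$$\delta=\nu e^{-\zeta}y\,\big(1+O(\lambda c|y|)\big)\qquad\text{and}\qquad\psi=O(ce^c).\tag{6}$$

**Corollary 4** *Let $A=\frac1\lambda\sum_{k\le n/2}\frac1k$ and $J(c)=Ae^c/c+F(c)$. Under the assumptions of Theorem 2,*
$$T^{(j)}(c)=nJ^{(j)}(c)+O(n^{2/3})\qquad\text{for }j\in\{0,1,2\}.$$

For $\lambda=1$ and $j=0$, an expansion of this form goes back to [GKS99].

*Proof.* First let $c$ be real. For $k\le\sqrt n$, separating the mutations that flip at least two ones gives $\Delta(k)=\lambda e^{-c}kp\,(1+\tilde O(k/n))$. Hence $1/\Delta(k)=ne^c/(\lambda ck)+\tilde O(1)$. By (6), also $\psi=\tilde O(1)$ in this range.

For $k>\sqrt n$, couple each of the $\lambda n$ flip indicators with a $\mathrm{Poi}(p)$ variable at expected distance at most $p^2$. Then $|\Delta(k)-\delta(kp,c)|\le\lambda np^2$, so the reciprocals differ by $\tilde O(n/k^2)$. Both terms of ψ are monotone in $y$ and $\tilde O(\sqrt n)$ here. Comparing sums with integrals yields $I_{\lfloor n/2\rfloor}=nJ+\tilde O(\sqrt n)$.

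We have $\mathbb E|X_0-n/2|\le\sqrt n$, $\Pr(X_0<n/4)=e^{-\Omega(n)}$ and $1/\Delta(k)=\tilde O(1)$ for $k\ge n/4$. Thus also $\mathbb E(I_{X_0})=nJ+\tilde O(\sqrt n)$.

We claim that $F$ is holomorphic and $\tilde O(1)$ on the disc of radius $h=n^{-1/100}$ about $c$. For $x\le y_0/(2c)$ the integrand is controlled by (6). For larger $x$ we have $\delta(cx,c)=\tilde\Omega(1)$, while, with $m\sim\mathrm{Poi}(\lambda c)$,
$$|\delta(\zeta x,\zeta)-\delta(cx,c)|\le\mathbb E\big(m\,|(\zeta/c)^me^{-\lambda(\zeta-c)}-1|\big)=\tilde O(h).$$
This proves the claim. Now apply Lemma 3 to $\mathbb E(I_{X_0})-nJ$ and use Theorem 2. □

We split the slope of $J$ into a marginal cost and a marginal benefit:
$$cJ'(c)=A\gamma(c)-\Phi(c),\qquad \gamma(c)=e^c\Big(1-\frac1c\Big),\qquad\Phi=-cF'.$$
Differentiating $cF(c)=\int_0^{c/2}\psi(y,c)\,\mathrm dy$ gives
$$\Phi=F-\tfrac12\psi(c/2,c)-\int_0^{c/2}\partial_c\psi(y,c)\,\mathrm dy,\tag{7}$$
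where $\partial_c$ is taken at fixed $y$. Below, $\mathcal D$ stands for any of $\partial_c$, $\partial_c^2$, $\lambda\partial_\lambda$ and $\lambda\partial_\lambda\partial_c$. We abbreviate $w_d=\lambda\sigma_d$.

**Lemma 5** *For $\lambda\ge1$, $c\ge1$ and $0<Y\le c/2$,*
$$\int_0^Y(|\psi|+|\mathcal D\psi|)\,\mathrm dy=O\Big(Y+\frac{e^c\ln(e\lambda c)}\lambda\Big),\qquad \Phi=O\Big(c+\frac{e^c\ln(e\lambda c)}\lambda\Big).$$

*Proof.* We have $\partial_c\sigma_d=\sigma_{d+1}-\sigma_d$, and $\sigma_d\le1/2$ for $d\ge1$ and $y\le c/2$. Therefore
$$\mathcal D(1-\sigma_d)^\lambda=O\big((w_d+w_d^2)e^{-w_d}\big).\tag{8}$$
The right-hand side is $O(1-e^{-w_d})$. Thus $\mathcal D\delta=O(\delta)$ and $\mathcal D(1/\delta)=O(1/\delta)$.

Since $\sigma_1\ge ye^{-c}$, we have $1/\delta\le1/(1-e^{-w_1})\le1+e^c/(\lambda y)$. So ψ and $\mathcal D\psi$ are $O(1+e^c/(\lambda y))$. For $y\le y_0$ they are also $O(ce^c)$, by (6) and Cauchy's estimates. Integrate these bounds and use (7). □

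The next lemma describes the staircase effect. Its profile is the Gumbel density $G(v)=\exp(v-e^v)$. This function is unimodal and Lipschitz, has integral 1 and maximum $G(0)=1/e$, and satisfies $G(v)\le e^{-|v|}$. We put
$$L=\ln\lambda,\qquad\theta=\ln L,\qquad z=L/\theta,\qquad v_d(c)=\ln\big(\lambda\sigma_d(c/2,c)\big),\qquad M(c)=\max_{d\ge1}G(v_d(c)).$$

**Lemma 6** *Let $B$ be a constant. As $\lambda\to\infty$, the following hold uniformly for $1\le c\le B\theta$.*

(i) $\Phi=(1+o(1))/(2L)$ *and* $\lambda\partial_\lambda\Phi=O(L^{-3/2})$.

(ii) *Some $d$ satisfies $|v_d|\le\theta$. Whenever $|v_d|\le3\theta$, we have $cv_d'=(1+o(1))z$, and both $v_{d-1}-v_d$ and $v_d-v_{d+1}$ are $(1+o(1))\theta$.*

(iii) $c\Phi'/\Phi=(1+o(1))\theta M-1+o(1)$.

*Proof.* The definition of $\sigma_d$ and a termwise comparison give
$$e^{-c}\frac{y^d}{d!}\le\sigma_d\le\frac{y^d}{d!},\qquad\sigma_{d+1}\le\frac y{d+1}\sigma_d.\tag{9}$$
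For $L^{-2}\le y\le c/2$, let $N=N(y)$ be the largest $d$ with $\lambda y^d/d!\ge1$. Stirling's formula shows $N\ge z/4$ and $N_*:=N(c/2)=(1+o(1))z$.

By (9), $w_{N+i}\le2^{1-i}$ for $i\ge1$, and $w_d\ge e^{-c}2^{\theta^2-1}$ for $d<N-\theta^2$. Hence $\delta=N+O(\theta^2)$. Moreover, the indices with $|d-N|>\theta^2$ contribute only $O(L^{-2})$ to $\sum_dd\,(w_d+w_d^2)e^{-w_d}$. By (8), we get $\mathcal D\delta=O(\theta^2)$ and $\mathcal D\psi=O(\theta^2/z^2)$. Covering $y\le L^{-2}$ by Lemma 5, we obtain
$$c\,|\mathcal D\psi(c/2,c)|+c\int_0^{c/2}|\mathcal D\psi|\,\mathrm dy=O(L^{-3/2}).\tag{10}$$
Together with (7), this proves the second claim of (i). It also gives
$$\Phi=\int_{L^{-2}/c}^{1/2}\Big(\frac1{N(cx)}-\frac1{N_*}\Big)\mathrm dx+O(L^{-3/2}).$$

Let $\chi(d)=\ln d!-d\ln(c/2)$ and $N=N(cx)$. Both $\chi(N_*)$ and $\chi(N)+N\ln\frac1{2x}$ equal $L+O(\theta)$. The increments of χ on $[z/4,2z]$ are $(1+o(1))\theta$. It follows that
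$$\frac1N-\frac1{N_*}=\frac{1+o(1)}L\ln\frac1{2x}+O(z^{-2}).$$
Since $\int_0^{1/2}\ln\frac1{2x}\,\mathrm dx=\frac12$, this completes (i).

From now on let $y=c/2$. The size-bias identity for Poisson variables gives $\mathbb E(P_1;Z\ge d)=\frac c2\sigma_{d-1}$ and $\mathbb E(P_0;Z\ge d)=\frac c2\sigma_{d+1}$. By (9), $\mathbb E(Z-d\mid Z\ge d)=O(c)$. As $P_1=Z+P_0$, we conclude for all $d\ge1$ that
$$\frac c2\cdot\frac{\sigma_{d-1}}{\sigma_d}=d+O(c),\qquad cv_d'=c\,\frac{\frac12(\sigma_{d-1}+\sigma_{d+1})-\sigma_d}{\sigma_d}=d+O(c).$$
By the bounds on $w_d$ above, the sequence $v_d$ changes sign within distance $\theta^2+1$ of $N_*$. All indices with $|v_d|\le3\theta$ lie there too. This proves (ii).

Let $\delta_*(c)=\delta(c/2,c)$. Then
$$c\delta_*'=\sum_d(d+O(c))\,w_d(1-\sigma_d)^{\lambda-1}.$$
Indices with $|d-N_*|>\theta^2$ contribute $O(1/L)$. For the others, $w_d\le e^{O(\theta^3)}=\lambda^{o(1)}$, so $w_d(1-\sigma_d)^{\lambda-1}=(1+o(1))G(v_d)$. Their values $v_d$ are $(1+o(1))\theta$ apart. All terms $G(v_d)$ but one therefore sum to $O(e^{-\theta/3})$, and
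$$c\delta_*'=(1+o(1))\,z\,\big(M+O(e^{-\theta/3})\big).$$
Finally, differentiate (7) and use (10):
$$c\Phi'=-\Phi+\frac{c\delta_*'}{2\delta_*^2}+O(L^{-3/2}).$$
Claim (iii) follows from (i) and $\delta_*=(1+o(1))z$. □

## 5 Locally Optimal Mutation Rates

### 5.1 Uniform initialization

For $c>1$ and $\kappa\ge0$, define
$$s(c)=\frac{c\gamma'(c)}{\gamma(c)}=c+\frac1{c-1}\ge3,\qquad\Psi(\kappa)=\int_{\mathbb R}\max\{G(v)-\kappa,0\}\,\mathrm dv.$$
The function Ψ is uniformly continuous, satisfies $\Psi(0)=1$, and is positive exactly for $\kappa<1/e$. We fix a constant $b\ge2$ and put $\Lambda=\ell_1\ell_2^{\,b}$.

**Theorem 7** *Let $\varepsilon>0$ be a constant and let $n$ be sufficiently large.*

(i) *$T_\lambda$ is unimodal if $\lambda\le(2e^2-\varepsilon)\ell_1\ell_2/\ell_3$, and also if $\ell_1\ell_2^{1+1/e+\varepsilon}\le\lambda\le\Lambda$.*

(ii) *Let $\bar\lambda$ be an integer with $\ell_1\ell_2/\ell_3\le\bar\lambda\le\Lambda/2$. Define $\bar c>1$ by $\gamma(\bar c)=\bar\lambda/(2\ell_1\ell_2)$, and let $\bar s=s(\bar c)$. Among the integers $\lambda\in[\bar\lambda,(1+\ell_2^{-2/3})\bar\lambda]$, the fraction for which $T_\lambda$ is not unimodal is*
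$$\frac{\Psi(\bar s/\ell_3)+o(1)}{\bar s}.$$

*In particular, the smallest λ for which $T_\lambda$ is not unimodal is $(2e^2+o(1))\ell_1\ell_2/\ell_3$. The largest such $\lambda\le\Lambda$ is $\ell_1\ell_2^{1+1/e+o(1)}$. For $\bar\lambda\sim e^2\ell_1\ell_2$, the fraction in (ii) tends to $1/3$.*

The theorem concerns all $p\le1/2$, so we first confine the critical points to the range of Lemma 6. The following lemma also shows that a $T_\lambda$ that is not unimodal has at least two strict local minima.

**Lemma 8** *Let $\lambda\le\Lambda$ and $c_\lambda=\max\{2,(b+1)\ln\ln(3\lambda)\}$. Then $T'<0$ on $(0,1]$ and $T'>0$ on $[c_\lambda,n/2]$. Every $E_k$ is non-increasing on $(0,1]$.*

*Proof.* Suppose a single mutation flips $m$ bits, of which $a$ are ones. Its gain is $2a-m$, and
$$c(1-p)\,Q_k'(d)=\lambda(1-q_k(d))^{\lambda-1}\,\mathbb E(m-c;\,2a-m\ge d).$$
For $c\le1$ this is non-negative, and it is positive for $k=d=2$. The claims on $(0,1]$ now follow from (2). This is the argument of [Wan26] for $\lambda=1$.

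Next let $c\ge K\ell_2$, where $K$ is a large constant. Write $q_k=q_k(1)$ and $\rho=(1-p)^n\ge e^{-2c}$. Then $q_k\ge kp\rho$ and $q_1\le\min\{2p\rho,1/n\}$.

From a state $k\ge2$, an offspring is optimal with some probability $\pi\le q_1$. It has exactly one one-bit with probability at least $2\pi$. A generation therefore moves to state 0 with probability at most $\lambda\pi$, and to state 1 with probability at least $2\pi(1-\pi)^{\lambda-1}\ge\pi$. Hence state 1 is visited with probability at least $1/(4\lambda)$. By (2), its contribution to $c(1-p)T'$ is at least
$$\frac1{4\lambda}\cdot\frac{\lambda(1-q_1)^{\lambda-1}(c-1)q_1}{(\lambda q_1)^2}\ge\frac n{32\lambda^2\rho}.\tag{11}$$
The other states contribute at least $-\lambda\sum_kB_k$, where
$$B_k=\frac1{q_k}\sum_{d=1}^k\frac{\mathbb E(m;\ m>c,\ 2a-m\ge d)}{q_{k-d+1}}.$$

Let $\varepsilon_1=e^{-15}$ and suppose first that $k\le\varepsilon_1n$. On the event in the numerator, $a>c/2$, $m\le2a$ and $d\le a$. In particular $q_{k-d+1}\ge kp\rho/a$. Thus
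$$B_k\le\frac{\mathbb E(2a^3;a>c/2)}{(kp\rho)^2}\le\frac{e^{-6c}\,\mathbb E(e^{15a}-1)}{(kp\rho)^2}\le\frac{e^{15}kp\,e^{-5c}}{(kp\rho)^2}=O\Big(\frac{e^{-3c}}{kp\rho}\Big).$$

Now let $k>\varepsilon_1n$. By Lemma 1(iv), outcomes with $m\le c\ell_1$ contribute at most $(c\ell_1)^2$ to the sum over $d$. The remaining outcomes contribute at most $n^2(e/\ell_1)^{c\ell_1}/(p\rho)\le1$. Mutations that flip only ones show $q_k\ge\rho((1+p)^k-1)\ge\rho(e^{\varepsilon_1c/2}-1)$. Altogether,
$$\lambda\sum_kB_k=O\big(\lambda c^2\ell_1^2e^{-\varepsilon_1c/2}\,n/\rho\big).$$
As $\lambda\le\ell_1^2$, this is smaller than (11) if $K$ is large enough.

Finally, for $c_\lambda\le c\le K\ell_2$, Corollary 4 and Lemma 5 give
$$\frac{cT'}n\ge\frac{\ell_1e^c}{3\lambda}-O\Big(c+\frac{\ell_2e^c}\lambda\Big).$$
This is positive provided that $\ell_1e^c/(c\lambda)\to\infty$. For $\lambda\le\sqrt{\ell_1}$ that is clear. Otherwise $e^c/c=\Omega(\ell_2^{\,b+1}/\ell_3)$ and $\ell_1/\lambda\ge\ell_2^{-b}$. □

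*Proof of Theorem 7.* By Lemma 8, all zeros of $T'$ lie in $(1,c_\lambda)$. If λ is bounded by a constant $\lambda_0$, Corollary 4 gives $T''/n=A(e^c/c)''+O(1)>0$ there, so $T$ is unimodal. We may thus assume that λ is large enough to make the $o(1)$ terms of Lemma 6 as small as needed.

Define $\hat\Phi$ by the exact relation $cT'/n=A\gamma-\hat\Phi$. By Corollary 4, $\hat\Phi-\Phi$ and its derivative are $O(n^{-1/4})$. With $t=\ln c$, put
$$H_\lambda(t)=\ln\frac{A\gamma(c)}{\hat\Phi(c)},\qquad\text{so that}\qquad\frac{\mathrm dT}{\mathrm dt}=n\hat\Phi\cdot(e^{H_\lambda}-1).\tag{12}$$
Lemma 6 yields
$$H_\lambda(t)=\ln\frac{2L\ell_1\gamma(c)}\lambda+o(1),\qquad H_\lambda'(t)=s(c)+1-(1+o(1))\theta M+o(1).\tag{13}$$

*Part (i).* It suffices to show that $H_\lambda'>0$ at every zero of $H_\lambda$, since there is then only one zero. We have $M\le1/e$ and $\theta\le\ell_3+1$. So it is enough that $s(c)$ exceeds $\ell_3/e$ by a constant factor at every zero.

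At a zero, $\gamma(c)=(1+o(1))\lambda/(2L\ell_1)$. In the first range of λ, this is at most $(1+o(1))(e^2-\varepsilon/2)/\ell_3$. Since $\gamma(c)\ge e(c-1)$,
$$s(c)>\frac e{\gamma(c)}\ge(1-o(1))\frac{e\,\ell_3}{e^2-\varepsilon/2}.$$
In the second range, $s(c)>c>\ln\gamma(c)\ge(1/e+\varepsilon)\ell_3-O(1)$. Both bounds suffice.

*Part (ii).* Let $L,\theta,z,v_d,M$ refer to $\bar\lambda$, so that $L\sim\ell_2$ and $\theta\sim\ell_3$. The bounds on $\bar\lambda$ imply $\bar c<\bar s=O(\theta)$. Put
$$H=H_{\bar\lambda},\qquad\omega=\theta/z,\qquad\eta=\ell_2^{-2/3},\qquad\kappa=(\bar s+1)/\theta,\qquad\tau=\ln(\lambda/\bar\lambda)\in[0,\eta].$$
Note that $\bar s\omega=o(\eta)$ and $\kappa\ge4/\theta$. By Lemma 6(i), changing $\bar\lambda$ to λ changes $\ln\Phi$ by $O(\eta L^{-1/2})=o(\omega)$. Hence
$$H_\lambda=H-\tau+o(\omega).\tag{14}$$

By (13), $H=\ln(\gamma(c)/\gamma(\bar c))+o(1)$. Choose $\varepsilon_n\to0$ so slowly that this error and η are $o(\varepsilon_n)$. Let $\mathcal I$ be the interval of $t$ on which $|\ln(\gamma(c)/\gamma(\bar c))|\le\varepsilon_n$. All zeros of all $H_\lambda$ lie in $\mathcal I$. At its ends $|H|\ge\varepsilon_n/2$, so the ends play no role below.

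Both factors of $\gamma(c)=e^c(1-1/c)$ are increasing. On $\mathcal I$ we therefore have $c=\bar c+o(1)$ and $c-1\sim\bar c-1$, and thus $s(c)\sim\bar s$.

Let $U_d$ be the set of $t\in\mathcal I$ with $|v_d|\le2\ln\theta$. By Lemma 6(ii), these sets are intervals of length $o(\omega)$ around the points $t_d$ where $v_d=0$. These points run through $\mathcal I$ with gaps $t_{d+1}-t_d=(1+o(1))\omega$.

Let $\tilde M=G(v_d)$ on $U_d$, and $\tilde M=0$ outside these intervals. Then $M=\tilde M+O(\theta^{-2})$. Passing from $\bar\lambda$ to λ shifts each $v_d$ by $\tau\le\theta^{-2}$. So (13) gives, uniformly on $\mathcal I$ and in λ,
$$H_\lambda'(t)=\theta\big((1+o(1))\kappa-(1+o(1))\tilde M\big).\tag{15}$$
Substituting $v=v_d$, for which $\mathrm dv/\mathrm dt\sim z$, we find
$$\int_{U_d}\theta\tilde M\,\mathrm dt\sim\omega,\qquad H(t_{d+1})-H(t_d)\sim\bar s\omega.\tag{16}$$

Fix $\beta\in(0,1/10)$ and let $V_d^\pm=\{t\in U_d:G(v_d)\ge(1\mp\beta)\kappa\}$. Each of these sets is empty or an interval containing $t_d$. By (15), $H_\lambda'>0$ outside the sets $V_d^+$, and $H_\lambda'<0$ on $V_d^-$. Since $\int G=1$,
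$$\int_{G\ge(1-\beta)\kappa}|G-\kappa|\le\Psi(\kappa)+2\beta,\qquad\int_{G\ge(1+\beta)\kappa}(G-\kappa)\ge\Psi(\kappa)-\beta.$$
The same substitution therefore bounds the lengths of the image intervals:
$$|H(V_d^+)|\le(\Psi(\kappa)+2\beta+o(1))\,\omega,\qquad|H(V_d^-)|\ge(\Psi(\kappa)-\beta-o(1))\,\omega.$$

If $T_\lambda$ is not unimodal, then $H_\lambda$ has a zero with $H_\lambda'\le0$. By (14), τ is then within $o(\omega)$ of some $H(V_d^+)$.

Conversely, suppose τ lies in $H(V_d^-)$ at distance at least $\beta\omega$ from its ends. Then $H_\lambda$ is positive at the left end of $V_d^-$ and negative at the right end. So $T_\lambda$ is not unimodal.

By (16) and $\bar s\ge3$, the image intervals for different $d$ are disjoint. The range of τ contains $(1+o(1))\eta/(\bar s\omega)$ of the points $H(t_d)$. Consecutive values of τ are $(1+o(1))/\bar\lambda=o(\omega)$ apart. The fraction in question is thus $(\Psi(\kappa)+O(\beta)+o(1))/\bar s$. Since β is arbitrary and $\kappa=\bar s/\ell_3+o(1)$, part (ii) follows.

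For the final claims, let ε be small. If $\bar\lambda\sim(2e^2+\varepsilon)\ell_1\ell_2/\ell_3$, then $\bar s/\ell_3\to e/(e^2+\varepsilon/2)<1/e$. If $\bar\lambda\sim\ell_1\ell_2^{1+1/e-\varepsilon}$, then $\bar s/\ell_3\to1/e-\varepsilon$. In both cases the fraction is positive, so both bounds in (i) are sharp. If $\bar\lambda\sim e^2\ell_1\ell_2$, then $\bar c\to2$ and $\bar s\to3$. □

The proof also tells us how much a tuning procedure can lose by stopping at a local minimum.

**Corollary 9** *The maximum of $T_\lambda(c)-\min T_\lambda$, over all $\lambda\le\Lambda$ and all local minima $c$ of $T_\lambda$, is $\Theta(n\ell_3^4/\ell_2^3)$.*

*Proof.* If $T_\lambda$ is not unimodal, Theorem 7(i) allows us to take $\bar\lambda=\lambda$ in the preceding proof. For $t<t'$ in $\mathcal I$, (15) and (16) give $H(t')-H(t)\ge2(t'-t)-3\omega$. Any two zeros of $H$ are therefore at most $2\omega$ apart, and $|H|\le3\omega$ between them. By (12), the loss is $O(n\omega^2/L)=O(n\ell_3^4/\ell_2^3)$.

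For the lower bound, let $\bar\lambda=\lceil e^2\ell_1\ell_2\rceil$. By (14) and (16), we can choose λ and $d$ such that $H_\lambda\sim\omega/3$ at the left end of $U_d$. Then $H_\lambda\sim-2\omega/3$ at the right end, and the slope on both sides of $U_d$ is $4+o(1)$.

So there are local minima at distances $(1+o(1))\omega/12$ to the left and $(1+o(1))\omega/6$ to the right of $t_d$. The integral of $H_\lambda$ between them is $-(1+o(1))\omega^2/24$. By (12), the left one is worse by $(1+o(1))n\omega^2/(48L)$. □

The growth of the optimal rate with λ, observed numerically in [GW18], survives the loss of unimodality.

**Corollary 10** *There is a constant $\lambda_0$ such that, for large $n$ and $\lambda_0\le\lambda\le\Lambda-1$, every global minimizer of $T_{\lambda+1}$ is larger than every global minimizer of $T_\lambda$.*

*Proof.* Let $W=(\lambda+1)T_{\lambda+1}-\lambda T_\lambda$. The product $\lambda A$ does not depend on λ, and Lemma 6(i) gives $\partial_\lambda(\lambda\Phi)\sim1/(2L)$. By Corollary 4, $W'<0$ on $[1,c_{\lambda+1}]$, which contains all minimizers.

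Let $c^*$ minimize $T_\lambda$. Then $\lambda T_\lambda+W$ is larger on $[1,c^*)$ than at $c^*$, and its derivative at $c^*$ is negative. □

### 5.2 Starting closer to the optimum

The approximation in [GW18] applies to every starting point. If the start is closer to the optimum, a bounded number of steps of the staircase can suffice, and the loss becomes a constant factor.

**Theorem 11** *For all constants $\beta\in(0,1/2]$ and $C\ge2$, there are a constant $\varepsilon>0$ and sequences $\lambda\le\ln^2n$ and $k_0\ge n/\ln n$ such that the following hold for large $n$.*

(i) *$E_{k_0}(1\pm\beta)\ge(1+\varepsilon)E_{k_0}(1)$. In particular, $E_{k_0}$ has a local minimum in $(1-\beta,1+\beta)$.*

(ii) *$E_{k_0}(c)\ge(1+\varepsilon)E_{k_0}(2C)$ for all $c\le C$.*

*There are also sequences in these ranges for which a local minimum in $[1,1.2)$ is more than 3% worse than $c=8$.*

*Proof.* Fix an integer $r\ge3$ and a constant $\alpha>0$. Choose $\xi=\Theta(\ell_1^{-1/(r-1)})$ and $\lambda=\Theta(\ell_1^{r/(r-1)})$ such that
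$$\lambda e^{-C}\frac{(C\xi)^r}{r!}\to1,\qquad\frac{\ell_1}{\lambda\xi}\to\frac\alpha{r(r-1)}.$$
Let $k_0=\lceil\xi n\rceil$ and $R(c)=\frac cCe^{(C-c)/r}$. All limits below are uniform for $c$ in compact subsets of $[1/2,\infty)$.

For fixed $d$, fixed $x\in(0,1]$ and $k=\lceil xk_0\rceil$, we have $q_k(d)\sim e^{-c}(c\xi x)^d/d!$. Hence $\lambda q_k(d)\to\infty$ for $d<r$, and $\lambda q_k(r)\to(xR)^r$. By Lemma 1(i), the terms with $d>r$ contribute $O(\xi)$ to the drift. Thus
$$\Delta(k)\to r-\mu(x),\qquad\text{where }\mu(x)=\exp(-(xR)^r).$$

With $w=\lambda kp(1-p)^{n-1}$, we have $1-e^{-w}\le\Delta(k)\le w(1+O(kp))$ for all $k\le k_0$. So $1/\Delta(k)-1/w$ is uniformly bounded. The terms $1/w$ tend to 0 for fixed $x$, and they sum to $(1+o(1))n\ell_1e^c/(\lambda c)$. Theorem 2 and dominated convergence give
$$\frac{E_{k_0}(c)}{k_0}\to\frac{r-1+f_r(c)}{r(r-1)},\qquad f_r(c)=\alpha\frac{e^c}c+\int_0^1\frac{(r-1)\mu(x)}{r-\mu(x)}\,\mathrm dx.$$

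As $r\to\infty$, the function $f_r$ converges locally uniformly to $\alpha e^c/c+\min\{1,C/c\}$. Choose $\alpha=Ce^{-2C}/2$. On $[1/2,C]$ the limit is $1+\alpha e^c/c$, which has a strict minimum at 1. At $2C$ the limit is $3/4$. A sufficiently large constant $r$ therefore gives (i), and gives (ii) for $c\ge1$. For $c<1$ we use that $E_{k_0}$ is non-increasing, which the first paragraph of the proof of Lemma 8 shows for every λ.

For the last claim, take $r=20$, $C=2$ and $\alpha=10^{-4}$. The integrand lies between $1-\frac r{r-1}(1-\mu)$ and μ. So the integral lies between $1-R^r/(r-1)$ and $\min\{1,1/R\}$. On $[1,1.2]$,
$$\frac{R^{20}}{19}\le\frac{0.6^{20}e^{0.8}}{19}<4.3\cdot10^{-6},\qquad\text{whereas}\qquad\alpha\Big(\frac{e^{1.2}}{1.2}-e\Big)>4.8\cdot10^{-6}.$$
Hence $f_{20}(1.2)>f_{20}(1)$, and $f_{20}\ge1$ on $[1,1.2]$. Since $E_{k_0}$ is non-increasing on $(0,1]$, it has a local minimum in $[1,1.2)$. Finally, $f_{20}(8)\le10^{-4}e^8/8+e^{0.3}/4<0.38$, and $20/19.38>1.03$. □

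## Conclusions

For $\lambda\le\ln^2n$ and $1/2\le c=O(\ln\ln n)$, the sum of inverse drifts captures the slope and curvature of the expected runtime of the (1+λ) EA on OneMax. With uniform initialization and large $n$, a locally optimal mutation probability $p\le1/2$ is therefore globally optimal for all λ up to $(2e^2-o(1))\ln n\ln\ln n/\ln\ln\ln n$. This includes the constant population sizes treated in [GW18]. The constant $2e^2$ cannot be improved.

Our results are asymptotic. Under uniform initialization the effect is driven by $\ln\ln\lambda$, so we do not expect it to be visible at the problem sizes used in experiments.

Three questions remain open for uniform initialization. We have not shown that there are never more than two local minima. We have not treated population sizes beyond $\ln n\,(\ln\ln n)^{O(1)}$. We also do not know whether the runtime of the (1+1) EA is unimodal for every $n$.
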